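# Safe Linear-Quadratic Dual Control with Almost Sure Optimality for Every Stable LTI Plant and Every Regular Disturbance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies linear-quadratic dual control of a discrete-time linear time-invariant (LTI) plant with an unknown, possibly infinite impulse response. The disturbance has an unknown law. It is only assumed to be stationary, ergodic, of finite variance, and regular, meaning that its long-range forecasts tend to zero. We construct a single learning scheme whose average cost converges almost surely to the optimum over all causal controllers that know the plant and the disturbance law. The scheme works for every plant with finite $\ell^2$ gain. It also works for every plant, stable or not, whose Markov parameters are $O(\tau^{-\alpha})$ for some $\alpha>1/2$. Every policy it deploys has finite cost. The main tool is a safety layer, built from Schur's recursion, that bounds the Fourier transform of the input instead of its amplitude. We also show that the exponent $1/2$ is sharp, that no single scheme handles all square-summable plants, and that regularity cannot be dropped for our class of plants. The optimality guarantee is asymptotic, with no rate.

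## 1 Introduction

A dual controller must regulate a plant while learning it. Lu and Mo [1] asked for such a controller that succeeds on almost every trajectory and never deploys a policy of infinite cost. They obtained one for stable, fully observed, finite-dimensional systems with Gaussian noise. Their design estimates Markov parameters by cross-correlation with a probing signal, and it suspends the feedback when the state becomes large.

Neither device refers to a state-space model. Cross-correlation relies on linearity, and suspending the feedback relies on open-loop stability. This suggests the following question:

> Is open-loop stability alone enough to learn the optimal controller of a linear plant, safely and almost surely, with no model order and no noise model?

The obstacle is that data and feedback measure model error in different norms. Cross-correlation recovers the impulse response in $\ell^2$, whereas small-gain arguments need a small error in $H^\infty$. Some stable plants are at distance at least one in $H^\infty$ from every finite impulse response (FIR) model. An arbitrarily small $\ell^2$ error can also destabilize a linear loop. Appendix B gives examples of both facts.

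We use the fact that convolution is symmetric. A model error $\Delta$ acting on an input $u$ satisfies $\|\Delta u\|_2\le\|\Delta\|_2\|u\|_\infty$, where $\|u\|_\infty$ is the peak of the Fourier transform of $u$. An $\ell^2$ error is therefore harmless if this peak is $O(\sqrt N)$ over $N$ steps. We enforce that bound causally, on every trajectory, by using scaled samples of a signal as the Schur parameters of a bounded analytic function. Martingale differences pass through this *Schur limiter* almost unchanged. This suffices, because the optimal input is a linear filter of the martingale differences formed by the revisions of the disturbance forecasts.

The contributions are the following.

1. For each regular disturbance, we construct policies that have finite cost on all square-summable plants. They are nearly optimal on an $\ell^2$ ball around any FIR model, with a radius that does not depend on the model.
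2. We give one learning scheme that is almost surely optimal under every regular disturbance. It covers every stable plant and every plant with Markov parameters $O(\tau^{-\alpha})$, $\alpha>1/2$.
3. We prove that this is impossible for $\alpha=1/2$, even among square-summable plants with a known Gaussian disturbance. For a periodic disturbance it is impossible for every $\alpha<1$.

Section 2 formulates the problem and Section 3 describes the algorithm. Section 4 states the results, Section 5 discusses earlier work, and Section 6 concludes. The proofs are in Appendix A.

## 2 Problem Formulation

Consider the plant

$$y_t=d_t+\sum_{\tau=0}^{t-1}H_\tau u_{t-1-\tau},\qquad t\ge0,\tag{1}$$

with output $y_t\in\mathbb R^n$, input $u_t\in\mathbb R^p$, disturbance $d_t$, and unknown Markov parameters $H_\tau$.

We write $|\cdot|$ for the Euclidean or Frobenius norm. A one-sided sequence $x$ is identified with the power series $\sum_{t\ge0}x_tz^t$, and

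$$\|x\|_2^2=\sum_t|x_t|^2,\qquad \|x\|_\infty=\sup_{|z|<1}|x(z)|.$$

With $G=\sum_\tau H_\tau z^{\tau+1}$, equation (1) reads $y=d+Gu$. The plant is *stable* if $\|G\|_\infty<\infty$, that is, if its $\ell^2$ gain is finite. This includes every plant with $\sum|H_\tau|<\infty$.

**Assumption 1 (regular disturbance).** The process $(d_t)_{t\in\mathbb Z}$ is stationary and ergodic, and $\mathbb E|d_0|^2<\infty$. With $\mathcal F_t=\sigma(d_s:s\le t)$, we have $\mathbb E[d_0\mid\mathcal F_{-r}]\to0$ in $L^2$ as $r\to\infty$.

Every centered, square-integrable, time-invariant causal function of an i.i.d. sequence qualifies. The model of [1], started in stationarity, is the case where $y$ is the state, $H_\tau=A^\tau B$, and $d$ is the state of the uncontrolled system.

A *policy* chooses $u_t$ from $y_0,\dots,y_t$ and from auxiliary randomness independent of $d$. It may be nonlinear and have unbounded memory. For known $Q,R\succ0$, let

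$$C_T=\frac1T\sum_{t<T}\big(y_t^\top Qy_t+u_t^\top Ru_t\big),\qquad J^\pi=\limsup_{T\to\infty}\mathbb E\,C_T,\qquad J^*=\inf_\pi J^\pi .$$

The infimum includes policies designed with knowledge of $G$ and of the law of $d$. After a change of coordinates we take $Q=I$ and $R=I$.

A learning scheme deploys a sequence of data-dependent policies. The cost $J^\pi$ of a deployed policy refers to a fresh run of (1) with its learned parameters frozen.

**Definition 1** ([1]). A learning scheme is *bounded-cost safe* if every policy that it deploys, on any realization, has finite cost.

**Definition 2.** A learning scheme is *almost surely optimal* for $(G,d)$ if $C_T\to J^*$ almost surely along its own trajectory.

**Definition 3.** Let $\eta_h\downarrow0$. The class $\mathcal P(\eta)$ consists of the plants $G=G'+G''$ with

$$\|G'\|_\infty<\infty,\qquad\Big(\sum_{\tau\ge h}|H''_\tau|^2\Big)^{1/2}=O(\eta_h).$$

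Enlarging $\eta$ if necessary, we assume $\eta_h\ge1/(h+1)$. For the default choice $\eta_h=1/\log(h+2)$, the class contains all stable plants and all plants with $|H_\tau|=O(\tau^{-\alpha})$, $\alpha>1/2$. The learner knows only $Q$, $R$ and $\eta$.

## 3 Algorithm

Time is divided into blocks $[2^b,2^{b+1})$ of length $N=2^b$, for $b\ge0$. For a process $x$ and $0\le s\le N$, put

$$x|_{b,s}=(x_{2^b},\dots,x_{2^b+s-1},0,0,\dots),\qquad x|_b=x|_{b,N}.$$

### 3.1 Safe control policy

The policy has three ingredients.

**Preview filters.** For $\|G\|_2<\infty$, let $\mathcal N_G=\{(Gw,w):w\in\ell^2,\ Gw\in\ell^2\}$. This is a closed, shift-invariant subspace of $\ell^2(\mathbb R^{n+p})$. For $\xi\in\ell^2(\mathbb R^n)$, define

$$\Pi_G\xi=\arg\min_{X\in\mathcal N_G}\|(\xi,0)+X\|_2 .$$

The map $\Pi_G$ is a linear contraction. It gives the best response to a disturbance $\xi$ announced in advance.

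Identify $\xi=(\xi^0,\dots,\xi^{m-1})\in\mathbb R^{mn}$ with a sequence of length $m$. Then $\Pi_G\xi=X_m^G\xi$ for a matrix sequence $X_m^G$. When $G$ is FIR, computing $X_m^G$ is a finite-dimensional LQ problem.

**Templates.** The forecast revisions at time $t$ form the sequence $D_t=(D_t^0,D_t^1,\dots)$, where

$$D_t^i=\mathbb E[d_{t+i}\mid\mathcal F_t]-\mathbb E[d_{t+i}\mid\mathcal F_{t-1}].$$

We approximate them from a countable dictionary $\mathcal D$ of functions of the past $(d_t,d_{t-1},\dots)$. A member of $\mathcal D$ saturates finitely many coordinates at an integer level and then applies a polynomial with rational coefficients. Bounded continuous functions of finitely many coordinates are dense in $L^2(\mathcal F_t)$. Hence, by the Weierstrass theorem, so is $\mathcal D$, whatever the law of $d$.

The *size* of such a function is the least positive integer that bounds its window length, its supremum and its Lipschitz constant.

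A *template* $k$ consists of integers $m\ge1$ and $\kappa\ge2$ and a function $f=(f^0,\dots,f^{m-1})\in\mathcal D^{mn}$. We write $\beta$ for the size of $f$, write $f_t$ for its value on the past of $d$ at time $t$, and set

$$a=m\sqrt{2n},\qquad\Lambda_k=a\sqrt{mn}\,\kappa\beta .$$

The templates are enumerated by the positive integers.

**Schur limiter.** Let $v_0,\dots,v_{N-1}$ be scalars bounded by $\beta$. Put $L=\kappa\beta\sqrt N$ and $\gamma_t=v_t/L$. For $0\le s\le N$, define

$$F_s=0,\qquad F_t=\frac{\gamma_t+zF_{t+1}}{1+\gamma_tzF_{t+1}}\quad(t=s-1,\dots,0),\qquad \mathcal S^sv=LF_0.\tag{2}$$

Thus $\mathcal S^sv$ is the entire output sequence of a limiter that is fed the first $s$ samples and nothing afterwards. Vector signals are treated componentwise.

> **Algorithm 1: safe policy $\pi(\hat G;k_1,\dots,k_q)$.** The parameters are an FIR model $\hat G$ with $\hat G(0)=0$ and a list of templates. In block $b$:
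>
> 1. Reconstruct the disturbance as $\hat d_t=y_t-(\hat Gu)_t$.
> 2. For each level $j\le q$, evaluate the function $f$ of template $k_j$ along $\hat d$, with zeros in place of the values before the block. Call the result $v^j$. Put $U_j^s=X_m^{\hat G}\mathcal S^sv^j$, using the constants of $k_j$, and put $U_0^s=0$.
> 3. Let $s_1=N$. For $j\ge2$, let $s_j$ be the largest $s\le N$ such that $\|U_j^{s'}-U_{j-1}^{s'}\|_2\le2^{2-j}\sqrt N$ for all $s'\le s$.
> 4. Define $w_b$ by $W_b=(\hat Gw_b,w_b)=\sum_{j\le q}\big(U_j^{s_j}-U_{j-1}^{s_j}\big)$.
>
> With $\zeta_t$ independent and uniform on $\{\pm1\}^p$, the input is
> $$u=\sum_{b\ge0}z^{2^b}\Big(w_b+\frac{\zeta|_b}{b+1}\Big).$$

The policy is causal. By Lemma 1 below, coefficient $t$ of $\mathcal S^sv$ is the same for all $s>t$. Coefficient $t$ of $W_b$ therefore depends on $s_j$ only through $\min(s_j,t+1)$, which is known at that time.

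Each level refines the previous one. Step 3 stops a refinement that uses too much energy, which limits the damage done by a poorly learned template.

### 3.2 Parameter inference

The quality of a template is measured by its *score*

$$S_k=\Big\|d_0-\sum_{i<m}f^i_{-i}\Big\|_{L^2}+2a\Big(\delta_k+\frac\beta\kappa\Big),\qquad\delta_k=\big\|\mathbb E[f_0\mid\mathcal F_{-1}]\big\|_{L^2}.\tag{3}$$

A small score means that the delayed components of $f$ nearly add up to $d$, and that $f$ is nearly unpredictable. The score does not involve the plant.

Fix increasing sets $\mathcal D_h\ni0$ with union $\mathcal D$, such that $\mathcal D_h$ has at most $h$ members, each of size at most $h^{1/8}$.

> **Algorithm 2: dual control.** In blocks $b<4$, use $\hat G_b=0$ and $q=0$. At the start of block $b\ge4$, let $h=\lfloor\sqrt b\rfloor$.
>
> 1. For $\tau=0,\dots,2h-1$, with $s$ ranging over the first half of block $b-1$, compute
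> $$\hat H_\tau=\frac{b}{2^{b-2}}\sum_s\Big[y_{s+\tau+1}-\sum_{l<\tau}\hat H_lu_{s+\tau-l}\Big]\zeta_s^\top .$$
> 2. Put $\hat G_b=\sum_{\tau<2h}\min\{1,\,2-(\tau+1)/h\}\,\hat H_\tau z^{\tau+1}$.
> 3. Put $\tilde d_t=y_t-(\hat G_bu)_t$ for $0\le t<h$, and $\tilde d_t=0$ for $t<0$. A tilde denotes evaluation along $\tilde d$. With $\varphi$ ranging over the scalar components of $f$, compute for each $k\le b$
> $$\hat\delta_k^2=\sum_\varphi\max_{\chi\in\mathcal D_h}\frac1h\sum_{t=0}^{h-1}\big(2\tilde\varphi_t\tilde\chi_{t-1}-\tilde\chi_{t-1}^2\big),$$
> $$\hat S_k=\Big(\frac1h\sum_{t=0}^{h-1}\Big|\tilde d_t-\sum_{i<m}\tilde f^i_{t-i}\Big|^2\Big)^{1/2}+2a\Big(\hat\delta_k+\frac\beta\kappa\Big).$$
> 4. Let $k_j$ be the least $k\le b$ with $\hat S_k<2^{-j}$. Let $q\le b$ be the largest integer for which $k_1,\dots,k_q$ exist and $\sum_{j\le q}\Lambda_{k_j}\le\eta_h^{-1/2}$.
> 5. Run block $b$ with $\pi_b=\pi(\hat G_b;k_1,\dots,k_q)$. The contributions $w_c$ of earlier blocks continue unchanged.

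Step 1 is a blockwise version of the cross-correlation estimator of [1].

## 4 Main results

Assumption 1 is in force in Theorems 1–3.

**Theorem 1 (safety and robustness).** *Let $\|G\|_2<\infty$ and $\pi=\pi(\hat G;k_1,\dots,k_q)$.*

*(a) For every model and every list of templates,*
$$\sqrt{J^\pi}\le\|d_0\|_{L^2}+7(1+\|G\|_2)\sum_{j\le q}\Lambda_{k_j}.$$
*In particular, Algorithm 2 is bounded-cost safe.*

*(b) For every $\epsilon>0$ there are a list of templates and a radius $r>0$, depending only on $\epsilon$ and the law of $d$, such that $J^\pi\le J^*+\epsilon$ whenever $\|G-\hat G\|_2\le r$.*

**Theorem 2 (inference).** *Let $\|G\|_2<\infty$. Under Algorithm 2, almost surely, $\max_{\tau<2h}|\hat H_\tau-H_\tau|\le2^{-b/4}$ for all large $b$. Consequently $\|\hat G_b-G\|_2\to0$.*

**Theorem 3 (almost sure optimality).** *For every $G\in\mathcal P(\eta)$, Algorithm 2 satisfies*
$$\lim_{b\to\infty}J^{\pi_b}=J^*\qquad\text{and}\qquad\lim_{T\to\infty}C_T=J^*\qquad\text{almost surely.}$$

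For the converse, let $n=p=1$ and $Q=R=1$. Let $\mathcal H_\alpha$ be the set of plants with $|H_\tau|\le(\tau+1)^{-\alpha}$ for all $\tau$.

**Theorem 4 (limits of learning).** *Consider either of the following cases.*

*(a) $\alpha=1/2$, and $d$ is the stationary process $d_t=\frac12d_{t-1}+e_t$ with i.i.d. standard Gaussian $e_t$.*

*(b) $1/2<\alpha<1$, and $d_t=(-1)^td_0$ with $d_0$ uniform on $\{\pm1\}$.*

*Suppose a learning scheme is almost surely optimal for all FIR plants in $\mathcal H_\alpha$. Then there is $G\in\mathcal H_\alpha$ with $\|G\|_2<\infty$ on which $\limsup_TC_T=\infty$ almost surely, although $J^*\le\mathbb Ed_0^2$.*

**Remark 1.** Under regular disturbances, a scheme that is almost surely optimal on all of $\mathcal H_\alpha$ thus exists if and only if $\alpha>1/2$. By contrast, all plants in $\mathcal H_\alpha$ are stable if and only if $\alpha>1$.

**Remark 2.** Every square-summable plant lies in some $\mathcal P(\eta)$, and $\eta$ may tend to zero arbitrarily slowly. Case (a) shows that these classes cannot all be served by one scheme. Case (b) shows that "regular" cannot be weakened to "centered and ergodic" in Theorem 3 for the default $\eta$.

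## 5 Related Works

Almost sure optimality for finite-order linear models is classical; see Guo [2] and Campi and Kumar [3]. Later work quantifies the regret [4, 5]. This includes the almost sure $\tilde O(\sqrt T)$ bound of Lu and Mo [6], recent minimax rates for LQG control [7], and an analysis of least-squares self-tuning with unknown input gain [8]. These results concern finitely parametrized models, and within those models they give rates that we do not.

The safety switch of [1] has been extended to heavy-tailed noise [9] and to partial observation [10]. These switches monitor signal amplitudes in finite-dimensional plants.

Infinite-order models with absolutely summable coefficients appear in identification [11]. The closest control result we know is that of Simchowitz, Singh and Hazan [12]. They reconstruct the disturbance from estimated Markov parameters, as in internal model control [13], and we do the same. Their regret bounds allow adversarial disturbances and general convex costs. They assume bounded disturbances and a decaying, absolutely summable impulse response, and they compete with linear controllers. We are not aware of an earlier optimality result for all plants of finite gain.

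When actions do not affect the observations, almost sure optimality for arbitrary stationary ergodic processes is due to Algoet [14]; see also [15]. Our estimate of $\delta_k$ follows that tradition.

Several other ingredients are classical. The decomposition into forecast revisions goes back to Gordin [16], and the use of forecasts in quadratic control to Simon [17]. Comparing each level with a coarser one is in the spirit of Lepski's method [18]. Recursion (2) is Schur's [19], and the logarithmic identity in Lemma 1 is a form of the Szegő–Verblunsky theorem [20]. To our knowledge, their use as a safety layer, through Lemma 2, is new.

## 6 Conclusion

For regular disturbances, open-loop stability is enough to learn the optimal controller of an LTI plant safely and almost surely. On the scale of polynomially decaying impulse responses, learning remains possible beyond stability and fails exactly at the exponent $1/2$. Algorithm 2 is designed to establish these facts. Its memory grows, its schedules are very slow, and we report no simulations. Convergence rates on smoothness classes and a limiter with bounded memory are left open.

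## Appendix A. Proof of main results

### A.1 Preliminaries for proofs

#### A.1.1 Notations and basic facts

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and all the auxiliary randomness. Then $y$ and $u$ are adapted to $(\mathcal G_t)$. By independence, martingale differences for $(\mathcal F_t)$ remain martingale differences for $(\mathcal G_t)$.

We use the following facts throughout.

- By Parseval's identity, $\|x\|_2\le\|x\|_\infty$ and $\|Xx\|_2\le\min\{\|X\|_\infty\|x\|_2,\ \|X\|_2\|x\|_\infty\}$.
- The Fejér means $X^{(r)}=\sum_l(1-l/r)_+X_lz^l$ satisfy $\|X^{(r)}\|_\infty\le\|X\|_\infty$. If $X\in\ell^2$, they converge to $X$ in $\ell^2$.
- $\sum_{c\le b}2^{c/2}\le3.5\cdot2^{b/2}$.
- If $x$ is a square-integrable stationary function of $d$, the ergodic theorem gives $\|x|_b\|_2^2/N\to\mathbb E|x_0|^2$, almost surely and in $L^1$.

If $\|G\|_2<\infty$, then $\mathbb E\|G\zeta|_b\|_2^2=N\|G\|_2^2$. Since $\sum_b(b+1)^{-2}<\infty$, it follows that

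$$\frac{\|(G\zeta|_b,\zeta|_b)\|_2}{b+1}=o(\sqrt N)\quad\text{almost surely and in }L^2.\tag{4}$$

#### A.1.2 Properties of the Schur limiter

**Lemma 1.** *For a scalar signal and $0\le s\le N$:*

1. $\|\mathcal S^sv\|_\infty\le L$.
2. $\|\mathcal S^sv\|_2^2\le\sum_{t<s}v_t^2$.
3. *For $t<s$, $(\mathcal S^sv)_t=\rho_tv_t+c_t$. Here $\rho_t$ and $c_t$ are functions of $v_0,\dots,v_{t-1}$ that do not depend on $s$, and $1-\kappa^{-2}\le\rho_t\le1$.*

*Proof.* We have $\sum_t\gamma_t^2\le\kappa^{-2}<1$. Each map $x\mapsto(\gamma_t+x)/(1+\gamma_tx)$ preserves the open unit disk. By backward induction, $F_t$ is analytic near the closed disk and has modulus below one on it. This proves item 1.

On the unit circle,

$$1-|F_t|^2=\frac{(1-\gamma_t^2)(1-|F_{t+1}|^2)}{|1+\gamma_tzF_{t+1}|^2}.$$

The function $\log|1+\gamma_tzF_{t+1}|$ is harmonic and vanishes at the origin, so its mean over the circle is zero. The mean of $\log(1-|F_0|^2)$ is therefore $\sum_{t<s}\log(1-\gamma_t^2)$. Jensen's inequality gives

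$$1-\|F_0\|_2^2\ge\prod_{t<s}(1-\gamma_t^2)\ge1-\sum_{t<s}\gamma_t^2,$$

which is item 2.

Finally,

$$F_t=\gamma_t+(1-\gamma_t^2)\big(zF_{t+1}-\gamma_tz^2F_{t+1}^2+\cdots\big).$$

So coefficient $l\ge1$ of $F_t$ is $1-\gamma_t^2$ times coefficient $l-1$ of $F_{t+1}$, plus a polynomial in $\gamma_t$ and the earlier coefficients of $F_{t+1}$. Induction on $l$ gives item 3, with $\rho_t=\prod_{l<t}(1-\gamma_l^2)$. ∎

It follows that a signal in $\mathbb R^{mn}$ satisfies $\|\mathcal S^sv\|_\infty\le\sqrt{mn}\,\kappa\beta\sqrt N$.

**Lemma 2.** *Fix a template and let $\mu_t=f_t-\mathbb E[f_t\mid\mathcal F_{t-1}]$. Suppose that in each block the limiter receives a $(\mathcal G_t)$-adapted signal $v$ bounded by $\beta$. Then almost surely, as $b\to\infty$,*

$$\max_{s\le N}\big\|\mathcal S^sv-\mu|_{b,s}\big\|_2\le\big\|v-\mu|_b\big\|_2+\frac{2\beta}{\kappa}\sqrt N+o(\sqrt N).$$

*Proof.* Count time from the start of the block, and note that $|\mu_t|\le2\beta$. Expand the square and apply items 2 and 3 of Lemma 1 to each component, so that $\rho_t$ becomes a diagonal matrix:

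$$\begin{aligned}\|\mathcal S^sv-\mu|_{b,s}\|_2^2&\le\sum_{t<s}\Big(|v_t|^2+|\mu_t|^2-2\mu_t^\top(\rho_tv_t+c_t)\Big)\\&\le\|v-\mu|_b\|_2^2+\frac{4\beta^2N}{\kappa^2}+2|M_s|,\end{aligned}$$

where $M_s=\sum_{t<s}c_t^\top\mu_t$.

The sequence $c_t$ is predictable, so $M_s$ is a martingale. The same two items give $\sum_{t<N}|c_t|^2\le4\|v\|_2^2\le4\beta^2N$. By Doob's inequality, $\mathbb E\max_sM_s^2\le64\beta^4N$. Since $N=2^b$, the Borel–Cantelli lemma gives $\max_s|M_s|=o(N)$ almost surely. ∎

#### A.1.3 Preview filters and the optimal cost

**Lemma 3.** *For square-summable $G$ and $\hat G$, and with $\rho=\sqrt{2m}\,\|G-\hat G\|_2$,*

$$\|X_m^G\|_\infty\le a,\qquad\|X_m^{\hat G}-X_m^G\|_2\le\sqrt{mn}\,\big(\rho+2\sqrt{\rho+\rho^2}\big).$$

*Proof.* A column of $X_m^G$ is $X=\Pi_G\xi$, where $\xi$ is a unit pulse at some time $i<m$. The vector $(\xi,0)+X$ is orthogonal to $\mathcal N_G$, which contains $z^lX$ for all $l\ge0$. Hence

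$$\langle X,z^lX\rangle=-\langle(\xi,0),z^lX\rangle=0\qquad(l>i).$$

On the circle, $|X|^2$ is thus a trigonometric polynomial of degree at most $i$. Its coefficients are bounded by $\|X\|_2^2\le1$. So $\|X\|_\infty\le\sqrt{2m}$, and summing squares over the $mn$ columns gives the first bound.

Let $\hat X=(\hat G\hat w,\hat w)=\Pi_{\hat G}\xi$. By the bound just proved, $X'=(G\hat w,\hat w)$ lies in $\mathcal N_G$ and $\|X'-\hat X\|_2\le\rho$. Symmetrically, $X$ is within $\rho$ of $\mathcal N_{\hat G}$.

Put $c=\|(\xi,0)+X\|_2\le1$. Then $\|(\xi,0)+\hat X\|_2\le c+\rho$, and so $\|(\xi,0)+X'\|_2\le c+2\rho$. By Pythagoras' theorem, $\|X'-X\|_2^2\le4\rho+4\rho^2$. The second bound follows. ∎

Lemmas 1 and 3 give $\|U_j^s\|_\infty\le\Lambda_{k_j}\sqrt N$. Split the sum defining $w_b$ after level $j\ge1$, and use step 3 of Algorithm 1 for the higher levels. For every model and every signal $\hat d$, we obtain

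$$w_b=w'+w'',\qquad\|w'\|_\infty\le2\sqrt N\sum_{i\le j}\Lambda_{k_i},\qquad\|w''\|_2\le2^{2-j}\sqrt N.\tag{5}$$

Likewise,

$$\|w_b\|_\infty\le\|W_b\|_\infty\le2\sqrt N\sum_{i\le q}\Lambda_{k_i}.\tag{6}$$

We next identify the optimal cost. If $(\xi_t)$ is a stationary, square-integrable martingale difference sequence with values in $\ell^2$, orthogonality gives

$$\mathbb E\Big|\sum_{l\ge0}(\xi_{-l})_l\Big|^2=\mathbb E\|\xi_0\|_2^2.\tag{7}$$

By regularity, $d_t=\sum_lD^l_{t-l}$ in $L^2$, so $\mathbb E\|D_0\|_2^2=\mathbb E|d_0|^2$. Define the stationary processes

$$Y_t=\sum_{l\ge0}(\Pi_GD_{t-l})_l,\qquad Z_t=(d_t,0)+Y_t.$$

By (7),

$$J^\circ:=\mathbb E|Z_0|^2=\mathbb E\|(D_0,0)+\Pi_GD_0\|_2^2\le\mathbb E|d_0|^2 .$$

**Lemma 4.** *Every policy satisfies $J^\pi\ge J^\circ$.*

*Proof.* For $\xi\in\ell^2$, let

$$V_r(\xi)=\min_w\sum_{l<r}\big(|\xi_l+(Gw)_l|^2+|w_l|^2\big).$$

The minimizers have norm at most $\|\xi\|_2$. Passing to a coordinatewise limit point shows that $V_r(\xi)\uparrow\|(\xi,0)+\Pi_G\xi\|_2^2$.

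We may assume $J^\pi<\infty$, so that all signals are in $L^2$. Apply $P_s=\mathbb E[\,\cdot\mid\mathcal G_s]-\mathbb E[\,\cdot\mid\mathcal G_{s-1}]$ to (1). Since $P_su_t=0$ for $t<s$ and $P_sd_{s+l}=D_s^l$, we get

$$\sum_{l<r}|P_s(y_{s+l},u_{s+l})|^2\ge V_r(D_s).$$

Take expectations, sum over $0\le s<T-r$, and use Bessel's inequality. This yields $T\,\mathbb EC_T\ge(T-r)\,\mathbb EV_r(D_0)$. Let $T\to\infty$ and then $r\to\infty$. ∎

#### A.1.4 Tracking the optimal process

We first check that $\inf_kS_k=0$. Choose $m$ so that $\sum_{i\ge m}\mathbb E|D_0^i|^2$ is small. Then choose $f_0$ close in $L^2$ to $(D_0^0,\dots,D_0^{m-1})$, which also makes $\delta_k$ small. Finally choose $\kappa$ large.

For each $j$, fix $k_j^\circ$ with $S_{k_j^\circ}<2^{-j}$, and let

$$\mathcal K_j=\{k\le k_j^\circ:\ S_k\le2^{-j}\}.$$

These finite sets depend only on the law of $d$. Call a list of templates *$j$-good* if $q\ge j$ and $k_i\in\mathcal K_i$ for all $i\le j$.

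**Lemma 5.** *For each $j\ge1$ there is $\epsilon_j\in(0,2^{-j}]$, depending only on $j$ and the law of $d$, with the following property. Let $\|G\|_2<\infty$, and run either Algorithm 1 or Algorithm 2. Almost surely, every sufficiently late block in which the list is $j$-good and*

$$\|G-\hat G\|_2\le\epsilon_j,\qquad\|(\hat d-d)|_b\|_2\le\epsilon_j\sqrt N\tag{8}$$

*satisfies $\|W_b-Y|_b\|_2\le6\cdot2^{-j}\sqrt N$.*

*Proof.* Fix $k\in\mathcal K_1\cup\dots\cup\mathcal K_j$. Define its signal $v$ from $\hat d$ in every block, whether or not $k$ is in use, so that Lemma 2 applies.

Let $X=X_m^G$, let $\bar X$ be a Fejér mean of $X$, and put $\theta=\|X-\bar X\|_2$ and $\bar Y_t=\sum_l\bar X_l\mu_{t-l}$. Write

$$\begin{aligned}X_m^{\hat G}\mathcal S^sv-Y|_{b,s}={}&(X_m^{\hat G}-\bar X)\mathcal S^sv+\bar X(\mathcal S^sv-\mu|_{b,s})\\&+\big(\bar X(\mu|_{b,s})-\bar Y|_{b,s}\big)+(\bar Y-Y)|_{b,s}.\end{aligned}$$

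Under (8), we bound the norms of the four terms, divided by $\sqrt N$, uniformly in $s$.

- By Lemma 1, the first is at most $(\|X_m^{\hat G}-X\|_2+\theta)\sqrt{mn}\,\kappa\beta$.
- Since $f$ has size $\beta$, we have $\|v-f|_b\|_2\le\beta^{3/2}(\epsilon_j\sqrt N+2)$. Also $\|(f-\mu)|_b\|_2/\sqrt N\to\delta_k$. By Lemmas 2 and 3, the second is at most $a(\beta^{3/2}\epsilon_j+\delta_k+2\beta/\kappa)+o(1)$.
- The third is $o(1)$. Indeed, $\bar X$ is a polynomial and $\mu$ is bounded, so the two sequences differ in boundedly many places, by bounded amounts.
- The fourth is at most $\|\bar Y_0-Y_0\|_{L^2}+o(1)$.

To bound the last quantity, use (7), the contraction property of $\Pi_G$, and (7) again:

$$\begin{aligned}\|\bar Y_0-Y_0\|_{L^2}&\le2\beta\theta+\big(\mathbb E\|\mu_0-D_0\|_2^2\big)^{1/2}=2\beta\theta+\Big\|d_0-\sum_i\mu^i_{-i}\Big\|_{L^2}\\&\le2\beta\theta+\Big\|d_0-\sum_if^i_{-i}\Big\|_{L^2}+\sqrt m\,\delta_k .\end{aligned}$$

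Since $\sqrt m\le a$, the sum of the four bounds is at most $S_k+O(\theta)+o(1)$ plus a term that tends to zero with $\epsilon_j$. By Lemma 3, that term is uniform in $G$.

Only finitely many templates are involved. We can therefore choose $\epsilon_j$, and then $\theta$, so that in the blocks under consideration

$$\max_s\|U_i^s-Y|_{b,s}\|_2\le(2^{-i}+2^{-j-1})\sqrt N\qquad(1\le i\le j).$$

For $2\le i\le j$ and all $s$, this gives

$$\|U_i^s-U_{i-1}^s\|_2\le(3\cdot2^{-i}+2^{-j})\sqrt N\le2^{2-i}\sqrt N .$$

Hence $s_i=N$ for $i\le j$, and the first $j$ terms of $W_b$ telescope to $U_j^N$. The remaining terms have total norm at most $2^{2-j}\sqrt N$. ∎

The whole trajectory can be written in terms of block errors. With $\hat G$ denoting the model used in block $b$,

$$(y,u)-Z=-Y_0+\sum_bz^{2^b}\Big[(W_b-Y|_b)+\big((G-\hat G)w_b,0\big)+\frac{(G\zeta|_b,\zeta|_b)}{b+1}\Big].\tag{9}$$

Only blocks with $2^b<T$ affect the first $T$ coefficients.

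**Lemma 6.** *Let $\pi$ be a policy of Algorithm 1 with a $j$-good list and $\|G-\hat G\|_2\le\epsilon_j$. Suppose that $\|(G-\hat G)w_b\|_2\le\epsilon_j\sqrt N/4$ in every block, on every trajectory. Then $\sqrt{J^\pi}\le\sqrt{J^\circ}+22\cdot2^{-j}$.*

*Proof.* We have $\hat d-d=(G-\hat G)u$. Sum the contributions of the blocks $c\le b$, and apply (4) to $G-\hat G$. This gives

$$\|(\hat d-d)|_b\|_2\le\tfrac78\epsilon_j\sqrt N+o(\sqrt N).$$

So Lemma 5 applies to all late blocks, almost surely.

By (6) and the $L^1$ ergodic theorem, the variables $\|W_b-Y|_b\|_2^2/N$ are uniformly integrable. The upper limit of their expectations is therefore at most $(6\cdot2^{-j})^2$. Minkowski's inequality in (9), together with (4), gives

$$\sqrt{J^\pi}\le\sqrt{J^\circ}+3.5\,(6\cdot2^{-j}+\epsilon_j/4).\qquad∎$$

### A.2 Proof of Theorem 1

(a) We have $\|(Gw_b,w_b)\|_2\le(1+\|G\|_2)\|w_b\|_\infty$. Insert (6) and sum over the blocks with $2^b<T$. Then (4) and Minkowski's inequality give the bound.

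(b) Take the list $k_1^\circ,\dots,k_j^\circ$ and $r=\epsilon_j/(8\sum_{i\le j}\Lambda_{k_i^\circ})$. If $\|G-\hat G\|_2\le r$, then (6) verifies the hypothesis of Lemma 6. Hence $\sqrt{J^\pi}\le\sqrt{J^\circ}+22\cdot2^{-j}$.

FIR models are dense in $\ell^2$ and $j$ is arbitrary, so this bound and Lemma 4 show that

$$J^*=J^\circ .$$

Since $J^\circ\le\mathbb E|d_0|^2$, the level $j$ can be chosen from $\epsilon$ and $\mathbb E|d_0|^2$ alone. ∎

### A.3 Proof of Theorem 2

By (6) and step 4 of Algorithm 2, we have $\|w_c\|_\infty\le2\sqrt{(c+1)2^c}$ on every trajectory. It follows that

$$\sum_{t<2^b}|u_t|^2=O(b2^b)\ \text{ surely},\qquad\mathbb E\sum_{t<2^b}|y_t|^2=O(b2^b).\tag{10}$$

All time indices in step 1 are below $2^b$, because $2h\le2^{b-2}$.

Fix $\tau<2h$ and put

$$\psi_s=y_{s+\tau+1}-\sum_{l<\tau}H_lu_{s+\tau-l}-\frac1bH_\tau\zeta_s .$$

The probing amplitude in block $b-1$ is $1/b$. So, by (1), $\psi_s$ is a function of $d$ and of the $\zeta_{s'}$ with $s'<s$. The definition of $\hat H_\tau$ gives

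$$\hat H_\tau-H_\tau=E_\tau-\sum_{l<\tau}(\hat H_l-H_l)\Gamma_{\tau-l},$$

where

$$E_\tau=\frac1{2^{b-2}}\sum_s\Big[b\,\psi_s\zeta_s^\top+H_\tau(\zeta_s\zeta_s^\top-I)\Big],\qquad\Gamma_i=\frac b{2^{b-2}}\sum_su_{s+i}\zeta_s^\top .$$

The summands of $E_\tau$ are orthogonal in $L^2$. By (10) and $\sum_{l<\tau}|H_l|\le\sqrt{2h}\,\|G\|_2$, we get $\mathbb E|E_\tau|^2\le b^{O(1)}2^{-b}$, uniformly in $\tau<2h$. The Borel–Cantelli lemma then gives $\max_\tau|E_\tau|\le2^{-b/3}$ for all large $b$, almost surely.

By (10) and the Cauchy–Schwarz inequality, $|\Gamma_i|=O(b^{3/2})$. Induction on $\tau$ yields

$$|\hat H_\tau-H_\tau|\le2^{-b/3}\big(1+O(b^{3/2})\big)^{2\sqrt b}\le2^{-b/4}$$

for large $b$. The weights in step 2 lie in $[0,1]$ and equal one for $\tau<h$, so $\|\hat G_b-G\|_2\to0$. ∎

### A.4 Proof of Theorem 3

All statements below hold almost surely.

**Step 1: for each $j$, the list is eventually $j$-good.** We show that $\hat S_k\to S_k$ for every fixed $k$.

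By Theorem 2, $\max_{0\le t<h}|\tilde d_t-d_t|$ tends to zero faster than any power of $1/h$. In the sums defining $\hat\delta_k$, zero padding changes $O(h^{1/8})$ summands, each by $O(h^{1/4})$. In the first term of $\hat S_k$, it changes boundedly many residuals by bounded amounts. We may therefore replace $\tilde d$ by $d$. The first term of $\hat S_k$ then converges by the ergodic theorem.

For a component $\varphi$, let $\bar\varphi_t=\mathbb E[\varphi_t\mid\mathcal F_{t-1}]$. Then

$$2\varphi_t\chi_{t-1}-\chi_{t-1}^2=\bar\varphi_t^2-(\bar\varphi_t-\chi_{t-1})^2+2(\varphi_t-\bar\varphi_t)\chi_{t-1}.$$

The last term is a martingale difference of size $O(h^{1/8})$. By Azuma's inequality, the probability that its average exceeds a fixed $\epsilon$ in modulus for some $\chi\in\mathcal D_h$ is at most $2h\exp(-ch^{3/4})$, for some $c>0$. This is summable in $h$.

The maximum over $\mathcal D_h$ therefore has upper limit at most $\mathbb E\bar\varphi_0^2$. For each fixed $\chi$, its lower limit is at least $\mathbb E\bar\varphi_0^2-\mathbb E(\bar\varphi_0-\chi_{-1})^2$. Since $\mathcal D$ is dense, $\hat\delta_k\to\delta_k$.

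Thus $k_j^\circ$ eventually passes the test $\hat S_k<2^{-j}$, and every smaller index outside $\mathcal K_j$ eventually fails it. So $k_j\in\mathcal K_j$ for large $b$. Since these sets are finite and $\eta_h^{-1/2}\to\infty$, we also have $q\ge j$ for large $b$.

**Step 2: the effect of the model error vanishes.** The weights in step 2 of Algorithm 2 are those of $2G^{(2h)}-G^{(h)}$. Put $\Delta'_b=G'-2G'^{(2h)}+G'^{(h)}$ and $\Delta''_b=G-\hat G_b-\Delta'_b$. By Definition 3 and Theorem 2,

$$\|\Delta'_b\|_\infty\le4\|G'\|_\infty,\qquad\|\Delta'_b\|_2\to0,\qquad\|\Delta''_b\|_2=O(\eta_h).$$

Let $c\le b$, and let $w$ be any contribution that the policy $\pi_c$ can generate in a block of any length $N'$. Apply (5) to $\Delta'_b$ and (6) to $\Delta''_b$. If the list of $\pi_c$ is $j$-good, then

$$\frac{\|(G-\hat G_b)w\|_2}{\sqrt{N'}}\le2\|\Delta'_b\|_2\sum_{i\le j}\max_{k\in\mathcal K_i}\Lambda_k+2^{4-j}\|G'\|_\infty+O(\eta_h^{1/2}).$$

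Let $\omega_c$ be the supremum of the left side over $b\ge c$, $N'$ and $w$. By (6), it is finite for every $c$. Letting $c\to\infty$ and then $j\to\infty$ shows that

$$\omega_c\to0.\tag{11}$$

**Step 3: the deployed policies.** Fix $j$. By Step 1, Theorem 2 and (11), Lemma 6 applies to $\pi_b$ for all large $b$. Since $J^{\pi_b}\ge J^*=J^\circ$, we obtain $J^{\pi_b}\to J^*$.

**Step 4: the learning trajectory.** In block $b$ we have $\hat d-d=(G-\hat G_b)u$, so

$$\|(\hat d-d)|_b\|_2\le\sum_{c\le b}\Big(\omega_c2^{c/2}+\frac{\|G\zeta|_c\|_2+\|\hat G_b\|_\infty\sqrt{p2^c}}{c+1}\Big).$$

Here $\|\hat G_b\|_\infty\le\sqrt{2h}\,\|\hat G_b\|_2=O(b^{1/4})$. By (4) and (11), the right side is $o(\sqrt N)$.

For every $j$, Lemma 5 therefore applies to all late blocks. Hence $\|W_b-Y|_b\|_2=o(\sqrt N)$, and every term in the brackets of (9) has norm $o(\sqrt N)$. Summing over the blocks gives

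$$\sum_{t<T}|(y_t,u_t)-Z_t|^2=o(T).$$

The ergodic theorem for $Z$ now yields $C_T\to\mathbb E|Z_0|^2=J^*$. ∎

### A.5 Proof of Theorem 4

Write $\|x\|_{[T]}^2=\sum_{t<T}|x_t|^2$. By causality, $\|Xx\|_{[T]}\le\|X\|_\infty\|x\|_{[T]}$.

In case (b), multiply $y_t$ and $u_t$ by $(-1)^t$. This preserves the cost and the class $\mathcal H_\alpha$, and it makes the disturbance constant, $d_t=d_0$.

Call a plant *admissible* if it is FIR, lies in $\mathcal H_\alpha$, and has $H_0=1$. In case (b), require also that all $H_\tau\ge0$. We prove the following.

**Claim.** *Let $G$ be admissible, $0<\delta\le1/3$ and $N_0\ge1$. There are a time $T\ge N_0$ and an admissible plant $G+\Delta$, with $\Delta$ divisible by $z^{N_0}$ and $\|\Delta\|_2\le3\delta$, on which $\mathbb P(C_T\ge1/\delta)\ge1-\delta$.*

To deduce the theorem, start from $G=z$ and apply the claim repeatedly with $\delta_i=2^{-i-2}$. Each time, take $N_0$ larger than the current degree and the previous time $T_{i-1}$. The limit plant lies in $\mathcal H_\alpha$ and is square-summable. Up to time $T_i$, it produces the same trajectory as the $i$-th plant. By the Borel–Cantelli lemma, $C_{T_i}\to\infty$ almost surely.

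In both cases below, $N$ exceeds $N_0$ and the degree of $G$.

#### Case (a)

We first add a resonance that is too weak to be detected but concentrates the input at one frequency. A later echo turns that concentration into a large output.

**Step 1: an optimal scheme is nearly linear on $G$.** The state $x_t=(d_t,u_{t-1},\dots,u_{t-\deg G})$ obeys a stable finite-dimensional system, and it is known to a controller that knows $G$. Let $P$ be the stabilizing Riccati solution and $F$ the optimal gain. Then $J^*=P_{11}$, and completing the square gives

$$TC_T=\lambda\sum_{t<T}(u_t-Fx_t)^2+P_{11}\sum_{t=1}^Te_t^2+M_T+x_0^\top Px_0-x_T^\top Px_T .$$

Here $\lambda\ge1$, and $M_T$ is a martingale transform of $e_{t+1}$ whose coefficients are linear in $(x_t,u_t)$.

Since $C_T\to J^*$, we have $\sum_{t<T}(|x_t|^2+u_t^2)=O(T)$ and $|x_T|^2=o(T)$. The martingale strong law gives $M_T=o(T)$. Hence $\sum_{t<T}(u_t-Fx_t)^2=o(T)$ almost surely.

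As a power series, $u-Fx=A(z)u-F_0d$, where $F_0$ is the gain on $d_t$. The polynomial $A$ has no zero in the closed disk, because the optimal loop is stable.

Moreover $F_0\ne0$. Otherwise $u=0$ would be optimal, whereas the cost of $u_t=\sigma d_t$ has derivative $2G(\frac12)\mathbb Ed_0^2$ at $\sigma=0$, and $G(\frac12)>0$ by admissibility.

So $K=F_0/A$ and $1/K$ are both bounded on the disk. Define the causal function of the observations

$$\nu=u-K(y-Gu).$$

On the plant $G$, we have $\|\nu\|_{[T]}=o(\sqrt T)$ almost surely.

**Step 2: a narrow-band filter.** For $\vartheta\in[\pi/3,2\pi/3]$, let

$$\Psi=\frac1N\sum_{N\le l<4N}\cos(\vartheta l)z^l,\qquad\text{so that}\quad\|\Psi\|_\infty\le3,\quad\|\Psi\|_2^2\le\frac3N .$$

We show that there are $B_0,c_0>0$, depending only on $G$ and $\delta$, such that for all large $N$ and all $\vartheta$ the event

$$\Omega=\Big\{\|\Psi Kd\|_{[4N]}\le B_0,\quad\|\Psi^3K^3d\|_{[4N]}\ge c_0,\quad\|d\|_{[7N]}\le B_0\sqrt N\Big\}$$

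has probability at least $1-\delta/2$.

The one-sided sequence $\tilde e=(1-z/2)d$ has independent Gaussian entries with variances in $[1,4/3]$. The factors $K$ and $1-z/2$ change truncated norms only by bounded factors. Since $\mathbb E\|\Psi\tilde e\|_{[4N]}^2\le16$, the two upper bounds follow from Markov's inequality.

For the lower bound, note that modulo $z^{4N}$,

$$\Psi=\frac{z^N}{2N}\Big(\frac{e^{i\vartheta N}}{1-e^{i\vartheta}z}+\frac{e^{-i\vartheta N}}{1-e^{-i\vartheta}z}\Big).$$

The two poles are uniformly separated. Partial fractions give, for $0\le l<N$,

$$(\Psi^3)_{3N+l}=\frac1{4N^3}\Big[\binom{l+2}2\cos\big(\vartheta(3N+l)\big)+O(l+1)\Big].$$

Since $\cos^2\phi+\cos^2(\phi+\vartheta)\ge1/2$ for every $\phi$, the quantity

$$\mathbb E\|\Psi^3\tilde e\|_{[4N]}^2\ge\frac N2\sum_{l<N/2}(\Psi^3)_{3N+l}^2$$

is bounded below by a positive constant.

Finally, a centered Gaussian vector $V$ satisfies

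$$\mathbb P(|V|\le c)\le e\,\mathbb Ee^{-|V|^2/c^2}\le\frac{ec}{\sqrt{2\mathbb E|V|^2}}.$$

This provides $c_0$.

**Step 3: the scheme does not react to the resonance.** Fix $g\ge1$, and let

$$\mathcal E=\{\|\Psi\nu\|_{[4N]}>g^{-2}\}.$$

By orthogonality of the cosines on $[0,\pi]$, the average of $\|\Psi\nu\|_{[4N]}^2$ over $\vartheta\in[\pi/3,2\pi/3]$ is at most $5\|\nu\|_{[4N]}^2/N$. By Step 1 and Fubini's theorem, we can choose deterministic $\vartheta=\vartheta_N$ so that the probability $p_N$ of $\mathcal E$ on the plant $G$ tends to zero.

Now run the scheme on $G+g\Psi$, keeping the nominal $G$ in the definition of $\nu$. Then $u=Kd+gK\Psi u+\nu$. Since $\Psi^4$ is divisible by $z^{4N}$,

$$\Psi u\equiv(1+gK\Psi+g^2K^2\Psi^2)(\Psi Kd+\Psi\nu)\pmod{z^{4N}}.\tag{12}$$

We show that $\mathbb P(\Omega\cap\mathcal E)\to0$ in this experiment. Let $B=g(1+3g\|K\|_\infty)^2(B_0+1)$. Consider an auxiliary experiment with the same randomness and with

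$$y=d+Gu+\xi,\qquad\xi_t=g(\Psi u)_t\,\mathbf 1\{\|g\Psi u\|_{[t+1]}\le B\}.$$

The sequence $\xi$ is predictable, $\xi_0=0$, and $\|\xi\|_2\le B$. It shifts the innovations of $y-Gu$ by $(1-z/2)\xi$. The joint law of the observations and the auxiliary randomness thus has relative entropy at most $9B^2/8$ with respect to its law on $G$. By the entropy inequality, $\mathcal E$ has auxiliary probability at most

$$\frac{9B^2/8+\log2}{\log(1/p_N)}\longrightarrow0 .$$

Suppose $\Omega\cap\mathcal E$ occurs on $G+g\Psi$. Let $t<4N$ be the largest index with $\|\Psi\nu\|_{[t]}\le g^{-2}$. By (12), $\|g\Psi u\|_{[t]}\le B$, so the two experiments coincide before time $t$. The value $(\Psi\nu)_t$ depends only on earlier data, so $\mathcal E$ occurs in the auxiliary experiment too. Hence $\mathbb P(\Omega\cap\mathcal E)\to0$.

For large $N$, the event $\Omega\setminus\mathcal E$ therefore has probability at least $1-\delta$. On it, (12) gives

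$$\|\Psi u\|_{[4N]}\ge c_0g^2-c_1g,\tag{13}$$

where $c_1$ does not depend on $g$ or $N$.

**Step 4: the echo.** Let

$$\Delta=g\Psi+\delta\sqrt N\,z^{3N}\Psi .$$

Its coefficients are supported in $[N,7N)$, and for large $N$ they are at most $\delta/\sqrt N$ in modulus. So $G+\Delta$ is admissible and $\|\Delta\|_2\le3\delta$.

The second term of $\Delta$ has no effect before time $4N$, so (13) still holds. By the plant equation,

$$\delta\sqrt N\,\|\Psi u\|_{[4N]}\le\|y\|_{[7N]}+\|d\|_{[7N]}+(\|G\|_\infty+3g)\|u\|_{[7N]} .$$

On $\Omega\setminus\mathcal E$, it follows that

$$\sqrt{7C_{7N}}\ge\frac{\delta(c_0g^2-c_1g)-B_0}{1+\|G\|_\infty+3g}.$$

Choose $g$ so that the right side exceeds $\sqrt{7/\delta}$, and then choose $N$ large. This proves the claim with $T=7N$.

#### Case (b)

Here $G(1)\ge1$. The constant input $-d_0G(1)/(1+G(1)^2)$ shows that $J^*\le1/2$. Almost sure optimality on $G$ therefore gives $\limsup_T|T^{-1}\sum_{t<T}y_t|\le2^{-1/2}$.

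It also gives $|u_t|=O(\sqrt t)$, so

$$\frac1T\sum_{t<T}y_t=d_0+\frac{G(1)}T\sum_{t<T}u_t+o(1).$$

Hence $|\sum_{t<T}u_t|\ge T/(4G(1))$ for all large $T$, almost surely.

Let $\Delta=(2N)^{-\alpha}\sum_{N\le l<2N}z^l$. Then $G+\Delta$ is admissible, and $\|\Delta\|_2\to0$ as $N\to\infty$. For $N\le t<2N$,

$$(\Delta u)_t=(2N)^{-\alpha}\sum_{s\le t-N}u_s .$$

This involves only inputs before time $N$, which are the same as on $G$. So there is $c>0$ such that $\|\Delta u\|_{[2N]}\ge cN^{3/2-\alpha}$ with probability tending to one.

On the other hand,

$$\|\Delta u\|_{[2N]}\le\|y\|_{[2N]}+\sqrt{2N}+\|G\|_\infty\|u\|_{[2N]} .$$

Since $\alpha<1$, it follows that $C_{2N}\to\infty$ in probability. This proves the claim with $T=2N$. ∎

## Appendix B. An illustration of resonance without the limiter

Three scalar examples show why the safety layer acts on the spectrum.

First, the plant $G(z)=z\exp\big(-\frac{1+z}{1-z}\big)$ has gain one. On every arc of the unit circle around $z=1$, it takes all values of modulus one. An FIR model is continuous at $z=1$, so $\|G-\hat G\|_\infty\ge1$ however much data is collected.

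Second, consider a linear controller $u=K(y-\hat Gu)$, with $K$ stable and rational and $K(1)\ne0$. The model error

$$\Delta=\frac{2}{K(1)N}\sum_{l=1}^Nz^l$$

has $\|\Delta\|_2=O(N^{-1/2})$. The function $1-K\Delta$ equals $1$ at $z=0$ and $-1$ at $z=1$. The closed loop $u=Kd/(1-K\Delta)$ thus has a pole inside the disk and is unstable. No such controller has the robustness of Theorem 1(b).

Third, if $H_\tau=(\tau+1)^{-3/4}$, a constant input produces an output of order $t^{1/4}$. A bound on the amplitude of the input therefore does not bound the cost, whereas the spectral bound (6) does.
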